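# On the range of a quadratic representation and generic uniqueness in linear complementarity problems over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P_a$ be the quadratic representation of an element $a$ of a Euclidean Jordan algebra. It is known for which $a$ the linear complementarity problem $\mathrm{LCP}(P_a,q)$ is solvable for all $q$. This paper determines, for every $a$, the set of those $q$ for which it is solvable. For invertible $a$, a solution exists if and only if the poles of $t\mapsto(q-ta)^{-1}$ are real, simple away from zero, and at most double at zero. Singular $a$ are reduced to this case. It follows that, for invertible $a$ and $q$, $\mathrm{LCP}(P_a,q)$ is solvable if and only if $\mathrm{LCP}(P_q,a)$ is solvable. For every $a$, there is exactly one solution if and only if $q$ is interior to the solvable set.

We then characterize the cone automorphisms having at most one solution for almost all $q$, among the automorphisms of the second-order cone and the invertible maps $X\mapsto AXA^*$ on real symmetric or complex Hermitian matrices. They are the maps which agree with their transposes on the solutions of the homogeneous problem.

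*AMS classification:* 90C33; 17C20; 15A22

*Keywords:* Quadratic representation; Second-order cone; Isotope; Uniqueness; Numerical range

## 1. Introduction

Let $V$ be a Euclidean Jordan algebra with cone of squares $K$. For a linear map $M$ on $V$ and $q\in V$, the problem $\mathrm{LCP}(M,q)$ asks for an $x$ with
$$x\in K,\qquad Mx+q\in K,\qquad \langle x,Mx+q\rangle=0 .$$
It is *feasible* if the first two conditions can be met. We denote its solution set by $\mathrm{SOL}(M,q)$, and call $\mathcal R(M):=\{q:\mathrm{SOL}(M,q)\ne\emptyset\}$ the *range* of $M$. The map has the **Q**-property if $\mathcal R(M)=V$, and the $\mathbf R_0$-property if $\mathrm{SOL}(M,0)=\{0\}$.

Malik and Mohan [8] proved that, over the second-order cone $\Lambda^n_+$ with $n\geqslant3$, a quadratic representation $P_a$ has the **Q**-property exactly when $a$ or $-a$ is interior to the cone. They also showed that this is equivalent to the $\mathbf R_0$-property and to unique solvability for all $q$. The semidefinite analogue is in [10], and Gowda and Sznajder [6] extended the equivalence of the three properties to all Euclidean Jordan algebras. For invertible indefinite $a$, the argument in [8] rests on a single vector $q$ outside the range. This suggests two questions. What is the range of $P_a$ when it is not the whole space? And since existence and uniqueness fail together, do they fail at the same places?

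We answer both questions in every Euclidean Jordan algebra. Solvability is a spectral condition on the pencil $q-ta$, and a solution is given by a formula (Theorem 1 and Proposition 3). Uniqueness fails on the boundary of the range and nowhere else (Theorem 3). Thus every $P_a$ has the property which defines the class **U** of Cottle and Stone [3] for the nonnegative orthant.

In particular, $\mathrm{LCP}(P_a,q)$ has at most one solution for almost all $q$. Theorems 4 and 5 find all automorphisms with this property for the second-order cone and for the real semidefinite cone, and all those of the form $X\mapsto AXA^*$ for the complex semidefinite cone. For an invertible real matrix $A$, the answer is that $A$ is symmetric or $A+A^{\mathrm T}$ is semidefinite.

The closest earlier description of a range for these maps that we know of is due to Sivakumar [11]. He proved that feasibility implies solvability for $X\mapsto AXA$ when $A$ is real symmetric of rank one, and gave a counterexample of rank two. Corollary 2 settles this question for all $a$ in any simple algebra. Ranges of pseudomonotone second-order cone problems are described in [13]. Unique solvability for *all* $q$ is characterized in [2] for $X\mapsto AXA^{\mathrm T}$, and in [12] over the second-order cone. We use the pencil of [12] in Theorem 4.

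Several of our ideas come from the theory of matrices in an indefinite inner product [5]: the spectrum of a nonnegative matrix, Krein's stability theory for eigenvalues of definite type, and definite invariant subspaces of dissipative matrices.

Section 2 collects the Jordan algebraic tools. Section 3 treats quadratic representations and Section 4 treats other automorphisms.

## 2. Euclidean Jordan algebras and their isotopes

The facts recalled before Proposition 2 can be found in [4]. Let $e$ be the identity of $V$ and put
$$\{x,y,z\}:=x\circ(y\circ z)+z\circ(y\circ x)-(x\circ z)\circ y,\qquad P_xy:=\{x,y,x\}.$$
The map $P_x$ is self-adjoint, sends $K$ into $K$, and satisfies
$$P_{P_xy}=P_xP_yP_x,\qquad \{P_xu,y,P_xv\}=P_x\{u,P_xy,v\}.\tag{1}$$

For a spectral decomposition $x=\sum\lambda_ic_i$ we write
$$x_\pm:=\sum\max(\pm\lambda_i,0)c_i,\qquad |x|:=x_++x_-,\qquad \operatorname{supp}x:=\sum_{\lambda_i\ne0}c_i .$$
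The image $V_x$ of $P_x$ is a subalgebra with identity $\operatorname{supp}x$, and $P_{\operatorname{supp}x}$ is the orthogonal projection onto it. By $x^{-1}$ we mean the inverse of $x$ in $V_x$. The map $P_x$ is invertible on $V_x$, and it is positive definite there if $x\in K\cup(-K)$. If $V$ is simple, then so is every nonzero $V_x$, and $\dim V_x$ increases strictly with the number of nonzero eigenvalues of $x$.

**Proposition 1** [4]. *We have $P_uP_v=0$ if and only if $u$ and $v$ have orthogonal supports. In that case $\{u,v,w\}=0$ for all $w$. For $u,v\in K$, the condition is equivalent to $\langle u,v\rangle=0$.*

An *automorphism* of $K$ is a linear map $\Theta$ with $\Theta(K)=K$. It satisfies $\Theta P_a\Theta^{\mathrm T}=P_{\Theta a}$. As in [8, Proposition 5],
$$\mathrm{SOL}(\Theta M\Theta^{\mathrm T},\Theta q)=(\Theta^{\mathrm T})^{-1}\,\mathrm{SOL}(M,q).\tag{2}$$

Now fix an invertible $a\in V$. Put $b:=a^{-1}$ and $x*y:=\{x,b,y\}$.

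**Proposition 2** [9, Part II, Chapters 5–7]. *The product $*$ makes $V$ a Jordan algebra $V^a$ with identity $a$, called an isotope of $V$. Its quadratic representation is $U_x=P_xP_b$, and the inverse in $V^a$ of an invertible $x$ is $P_ax^{-1}$. The polynomials in an element $q$ of $V^a$ form an associative algebra, and $U_{\varphi(q)}U_{\psi(q)}=U_{(\varphi\psi)(q)}$.*

The algebra $V^a$ need not be Euclidean. Polynomials in $q$ are always evaluated in $V^a$, and $m_{a,q}$ denotes the minimal polynomial of $q$ there. For real symmetric or complex Hermitian matrices, it is the minimal polynomial of $QA^{-1}$.

By the formula for the inverse, the roots of $m_{a,q}$ are the complex roots of $\det(q-ta)$. The multiplicity of a root of $m_{a,q}$ is its order as a pole of $(q-ta)^{-1}$. When all roots $\lambda$ are real, we denote the corresponding spectral idempotents by $f_\lambda$. These are polynomials in $q$ with
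$$\sum f_\lambda=a,\qquad f_\lambda*f_\lambda=f_\lambda,\qquad f_\lambda*f_\mu=0\quad(\lambda\neq\mu).$$

## 3. The range of a quadratic representation

Until the end of the proof of Theorem 2, $a$ is invertible. We write $u\perp v$ if $P_uP_bP_v=0$. This relation is symmetric and depends only on the supports of $u$ and $v$. By Proposition 2,
$$(\varphi\psi)(q)=0\ \Longrightarrow\ \varphi(q)\perp\psi(q).\tag{3}$$

**Lemma 1.**

(a) *For $u,v\in K$, we have $u\perp v$ if and only if $\langle u,P_bv\rangle=0$.*

(b) *If $u\perp v$, then $u'\perp v'$ and $u'*v'=0$ for all $u'\in V_u$ and $v'\in V_v$.*

**Proof.** By (1), $u\perp v$ means $P_uP_{P_bv}=0$. So (a) follows from Proposition 1.

In (b), the relation $u'\perp v'$ is clear. Put $w=P_bv'$. Then $P_{u'}P_w=0$, and hence
$$u'*v'=\{u',a^{-1},P_aw\}=\{u',w,a\}=0 .$$
The middle equality holds in associative algebras and is linear in $u'$. It therefore holds in $V$ by Macdonald's theorem with inverses [9, Part II, Chapter 5]. □

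Call $(y,z)\in K\times K$ a *solution pair* for $q$ if $y-z=q$ and $y\perp z$. By Lemma 1(a), the map $x\mapsto(P_ax+q,\,P_ax)$ is a bijection from $\mathrm{SOL}(P_a,q)$ onto the set of solution pairs.

**Lemma 2.** *Let $(y,z)$ be a solution pair for $q$. There are finite decompositions $y=\sum y_\lambda$ and $z=\sum z_\lambda$, indexed by real numbers, with $y_\lambda\in K\cap V_y$ and $z_\lambda\in K\cap V_z$, such that for every polynomial $\varphi$,*
$$\varphi(q)*y_\lambda=\varphi(\lambda)y_\lambda,\qquad \varphi(q)*z_\lambda=\varphi(\lambda)z_\lambda .\tag{4}$$

**Proof.** Put $w=y^{1/2}$. Let $P_wb=\sum\lambda c_\lambda$ be the spectral decomposition in $V_y$, with distinct $\lambda$ and $\sum c_\lambda=\operatorname{supp}y$. Define $y_\lambda:=P_wc_\lambda$. These elements have sum $y$, and (1) gives
$$y_\lambda*y_\mu=P_w\{c_\lambda,P_wb,c_\mu\}=\delta_{\lambda\mu}\lambda y_\lambda .$$
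The same construction, with the sign of the index reversed, gives $z_\lambda$ with $z_\lambda*z_\mu=-\delta_{\lambda\mu}\lambda z_\lambda$. By Lemma 1(b), $y_\lambda*z_\mu=0$.

So $a$, the $y_\lambda$ and the $z_\lambda$ span an associative subalgebra of $V^a$. It contains $q$, and we have $q*y_\lambda=\lambda y_\lambda$ and $q*z_\lambda=\lambda z_\lambda$. This proves (4). □

**Lemma 3.** *Suppose that $w*w=\lambda w$. Then for $u,v\in V_w$,*
$$u*v=\lambda\{u,w^{-1},v\},\qquad P_uP_bP_v=\lambda^2P_uP_{w^{-1}}P_v .$$
*In particular $w_+\perp w_-$. If $\lambda=0$, then $u\perp v$ for all $u,v\in V_w$.*

**Proof.** Let $c=\operatorname{supp}w$. We have $P_w(P_cb)=P_wb=\lambda w=P_w(\lambda w^{-1})$, so $P_cb=\lambda w^{-1}$. Both formulas now follow from (1) with $x=c$. Finally, $P_{w^{-1}}$ maps $V_{w_-}$ into itself, and $P_{w_+}$ vanishes on that subspace. □

**Theorem 1.** *Let $a$ be invertible. Then $\mathrm{LCP}(P_a,q)$ has a solution if and only if all roots of $m_{a,q}$ are real, the nonzero roots are simple, and zero is at most a double root. In that case one solution is*
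$$x=P_{a^{-1}}\sum_\lambda\,(q*f_\lambda)_- .\tag{5}$$

**Proof.** Let $(y,z)$ be a solution pair. Put $\varphi(t)=\prod(t-\lambda)$, the product being over the distinct indices in Lemma 2. By (4),
$$\varphi(q)*q=\sum\varphi(\lambda)(y_\lambda-z_\lambda)=0 .$$
Thus $m_{a,q}$ divides $t\varphi(t)$, which proves necessity.

Conversely, put $q_\lambda:=q*f_\lambda$, so that $q=\sum q_\lambda$. The hypothesis gives $q_\lambda=\lambda f_\lambda$ for $\lambda\ne0$, and $q_0*q_0=0$. Hence $q_\lambda*q_\lambda=\lambda q_\lambda$ for every root, and Lemma 3 gives $(q_\lambda)_+\perp(q_\lambda)_-$.

For $\lambda\ne\mu$ we have $q_\lambda\perp q_\mu$ by (3), and therefore $(q_\lambda)_+\perp(q_\mu)_-$. By Lemma 1(a),
$$y=\sum(q_\lambda)_+,\qquad z=\sum(q_\lambda)_-\tag{6}$$
is a solution pair. □

The two arguments of the problem can therefore be interchanged.

**Corollary 1.** *If $a$ and $q$ are invertible, then $\mathrm{LCP}(P_a,q)$ is solvable if and only if $\mathrm{LCP}(P_q,a)$ is solvable.*

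**Proof.** Neither $(q-ta)^{-1}$ nor $(a-tq)^{-1}$ has a pole at zero. Since $(a-tq)^{-1}=-t^{-1}(q-t^{-1}a)^{-1}$, their poles are reciprocal and have the same orders. □

**Theorem 2.** *Let $V$ be simple, let $a$ be invertible, and let $q\in\mathcal R(P_a)$. The following are equivalent:*

(i) *$\mathrm{LCP}(P_a,q)$ has exactly one solution.*

(ii) *$\mathrm{SOL}(P_a,q)$ is bounded.*

(iii) *All roots of $m_{a,q}$ are simple, and each $f_\lambda$ lies in $K\cup(-K)$.*

(iv) *$q\in\operatorname{int}\mathcal R(P_a)$.*

**Proof.** The implication (i) ⇒ (ii) is trivial.

(iii) ⇒ (i). Decompose a solution pair as in Lemma 2. Taking $\varphi=m_{a,q}$ in (4) shows that $y_\lambda=z_\lambda=0$ unless $\lambda$ is a root. Fix a root and write $f=f_\lambda$. By (4),
$$f*y_\lambda=y_\lambda,\qquad f*z_\lambda=z_\lambda,\qquad y_\lambda-z_\lambda=f*q=\lambda f .$$
Thus $U_f$ fixes $y_\lambda$ and $z_\lambda$, so both lie in $V_f$. Since $y_\lambda\perp z_\lambda$, Lemma 3 gives $\langle y_\lambda,P_{f^{-1}}z_\lambda\rangle=0$.

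If $\lambda f\in K$, this reads
$$\langle\lambda f,P_{f^{-1}}z_\lambda\rangle+\langle z_\lambda,P_{f^{-1}}z_\lambda\rangle=0 .$$
Both terms are nonnegative and $P_{f^{-1}}$ is positive definite on $V_f$, so $z_\lambda=0$. If $\lambda f\in-K$, then $y_\lambda=0$ in the same way. Hence the pair is (6).

(iii) ⇒ (iv). Draw small disjoint circles centred at the roots. For $q'$ near $q$, all roots of $m_{a,q'}$ lie inside these circles. Integration over the circle about $\lambda$ gives
$$f'_\lambda:=\frac1{2\pi i}\oint P_a(ta-q')^{-1}\,dt .$$
These are orthogonal idempotents of $V^a$ with sum $a$. They are real polynomials in $q'$, and they tend to $f_\lambda$ as $q'\to q$.

The map $U_{f'_\lambda}$ is a projection onto $V_{f'_\lambda}$, so the dimension of this space is constant near $q$. Hence $f'_\lambda$ has as many nonzero eigenvalues as $f_\lambda$, and it too lies in $K\cup(-K)$.

By (1) and Lemma 3, one of the two maps $\pm P_{|f'_\lambda|^{1/2}}$ is an isomorphism of $(V_{f'_\lambda},\circ)$ onto $(V_{f'_\lambda},*)$. The spectral theorem therefore applies to each $q'*f'_\lambda$. It follows that $m_{a,q'}$ has simple real roots, and $q'\in\mathcal R(P_a)$ by Theorem 1.

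It remains to show that (ii) and (iv) both fail when (iii) fails. Let $(y,z)$ be the pair (6).

*Case 1: Zero is a double root.* Then $q_0\ne0$. By Lemma 3 and (3), $(y+\tau|q_0|,\,z+\tau|q_0|)$ is a solution pair for every $\tau\geqslant0$. Also, for small $\varepsilon\ne0$, the minimal polynomial of $q+\varepsilon f_0$ has $\varepsilon$ as a double root. So $q+\varepsilon f_0\notin\mathcal R(P_a)$.

*Case 2: The roots are simple, and some $f=f_\lambda$ has eigenvalues of both signs.* Write $f=\sum\alpha_ic_i$ in a Jordan frame of $V_f$, with $\alpha_1>0>\alpha_2$. Put $f'=\alpha_1c_1+\alpha_2c_2$. By Lemma 3 and (3), the elements
$$f',\qquad \alpha_ic_i\ \ (i\geqslant3),\qquad f_\mu\ \ (\mu\ne\lambda)\tag{7}$$
are idempotents of $V^a$ with sum $a$, and any two of them are related by $\perp$.

Since $V$ is simple, there is a $w$ in the Peirce space of $c_1$ and $c_2$ with $w^2=|\alpha_1\alpha_2|(c_1+c_2)$. We identify the span of $c_1,c_2,w$ with the real symmetric $2\times2$ matrices, so that $f'=\operatorname{diag}(\alpha_1,\alpha_2)$. For $\tau\geqslant0$ put
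$$\xi=\Big(\sqrt{\alpha_1(\tau+|\lambda|)},\ \sqrt{|\alpha_2|\tau}\Big)^{\mathrm T},\qquad \eta=\Big(\sqrt{\alpha_1\tau},\ \sqrt{|\alpha_2|(\tau+|\lambda|)}\Big)^{\mathrm T}.$$
Then $\xi\xi^{\mathrm T}-\eta\eta^{\mathrm T}=|\lambda|f'$. Also $\xi^{\mathrm T}f'^{-1}\eta=0$, so $\xi\xi^{\mathrm T}\perp\eta\eta^{\mathrm T}$. In (6), replace the terms $(\lambda f')_+$ and $(\lambda f')_-$ by these two matrices, in the order given by the sign of $\lambda$. This produces an unbounded family of solution pairs.

Finally, $w*f'=w$ and $w*w=-f'$. So $w$ and the elements (7) span a subalgebra of $V^a$ isomorphic to $\mathbb C\times\mathbb R\times\dots\times\mathbb R$. The first component of $q+\varepsilon w$ in this algebra is $\lambda+i\varepsilon$. By Theorem 1, $q+\varepsilon w\notin\mathcal R(P_a)$ for $\varepsilon\neq0$. □

We now drop the assumption that $a$ is invertible.

**Proposition 3.** *Let $a\in V$ and $c=\operatorname{supp}a$, and let $q=q_1+q_{1/2}+q_0$ be the Peirce decomposition with respect to $c$. Then $\mathrm{LCP}(P_a,q)$ is feasible if and only if $q_0\in K$ and $q\in V_{c+\operatorname{supp}q_0}$. In that case it is solvable if and only if the problem $\mathrm{LCP}(P_a,\hat q)$ in the algebra $V_c$ is solvable, where*
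$$\hat q:=q_1-P_{q_{1/2}}q_0^{-1}.$$

**Proof.** If the problem is feasible, then $q+\tau c\in K$ for large $\tau$. Hence $q_0\in K$. The idempotent $c':=e-c-\operatorname{supp}q_0$ is orthogonal to $q+\tau c$, and so $q\in V_{e-c'}$.

Suppose that these two conditions hold. By [4, Section VI.3], a Frobenius transformation with respect to $\operatorname{supp}q_0$ gives an automorphism $\Theta$ of $K$ which fixes $V_c$ pointwise and sends $q$ to $\hat q+q_0$. Since $\Theta a=a$, we may assume by (2) that $q=\hat q+q_0$.

The problem is then feasible, because $P_a$ maps $K\cap V_c$ onto itself. Moreover, since $P_a=P_aP_c$,
$$\mathrm{SOL}(P_a,q)=\{x\in K:\ \langle x,q_0\rangle=0,\ P_cx\text{ solves }\mathrm{LCP}(P_a,\hat q)\text{ in }V_c\}.\tag{8}$$
This set contains every solution of the problem in $V_c$, which proves the claim. □

**Theorem 3.** *Let $V$ be any Euclidean Jordan algebra, $a\in V$ and $q\in\mathcal R(P_a)$. If $q$ is interior to $\mathcal R(P_a)$, then $\mathrm{LCP}(P_a,q)$ has exactly one solution. Otherwise its solution set is unbounded.*

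**Proof.** The problem splits over the simple ideals, so let $V$ be simple. We keep the notation of the preceding proof, with $q=\hat q+q_0$.

If $c'\ne0$, then (8) is invariant under adding nonnegative multiples of $c'$. Also $q-\varepsilon c'$ is infeasible for $\varepsilon>0$. So the solution set is unbounded and $q$ is not an interior point.

If $c'=0$, then $q_0$ is positive definite in $V_{e-c}$, and (8) is the solution set of the problem in $V_c$. The map $q\mapsto\hat q$ is continuous near $q$ and commutes with translations by elements of $V_c$. Hence $q$ is interior to $\mathcal R(P_a)$ exactly when $\hat q$ is interior to the range in $V_c$. Theorem 2 completes the proof. □

**Corollary 2.** *Let $V$ be simple. Every feasible problem $\mathrm{LCP}(P_a,q)$ is solvable if and only if $a\in K\cup(-K)$.*

**Proof.** By Proposition 3 we may assume that $a$ is invertible, and then every $q$ is feasible. The range is a cone, so it equals $V$ exactly when $0$ is an interior point. For $q=0$ the only spectral idempotent is $a$, and Theorem 2 applies. □

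**Example 1.** Consider the second-order cone $\Lambda^n_+=\{x\in\mathbb R^n:x_0\geqslant\|\bar x\|\}$ with $n\geqslant3$. Put $J=\operatorname{diag}(1,-I)$ and $[x,y]=x^{\mathrm T}Jy$. Then $\det x=[x,x]$ and $x^{-1}=Jx/\det x$.

Let $\det a<0$. Unless $q\in\mathbb Ra$, the polynomial $m_{a,q}$ is a multiple of the quadratic $\det(q-ta)$. Hence
$$\mathcal R(P_a)=\{q:[a,q]^2>\det a\,\det q\}\ \cup\ \mathbb Ra\ \cup\ \{q:[a,q]=\det q=0\}.$$
The solution is unique on the first set, and the solution set is unbounded on the other two.

For $a=(0,1,0,\dots,0)^{\mathrm T}$, the element used in [8, Lemma 3], the first set is $\{q: q_2^2+\dots+q_{n-1}^2<q_0^2\}$. For a standard Gaussian $q$ we have $\Pr(|q_0|>\rho)\leqslant e^{-\rho^2/2}$. So the problem is solvable with probability at most $2^{-(n-2)/2}$.

## 4. Generic uniqueness for cone automorphisms

**Definition 1.** A linear map $M$ has the *generic uniqueness property* if $\mathrm{LCP}(M,q)$ has at most one solution for almost all $q$.

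The set $\mathcal R(P_a)$ is semialgebraic, so its boundary has measure zero. By Theorem 3, every quadratic representation has the generic uniqueness property. For other automorphisms we consider the condition
$$Mx=M^{\mathrm T}x\quad\text{for all }x\in\mathrm{SOL}(M,0).\tag{9}$$
It holds when $M$ is self-adjoint, and also when $M$ has the $\mathbf R_0$-property.

Every automorphism $M$ of $\Lambda^n_+$ satisfies $M^{\mathrm T}JM=\kappa^2J$ for some $\kappa>0$, see [7].

**Theorem 4.** *For an automorphism $M$ of $\Lambda^n_+$, $n\geqslant3$, the following are equivalent:*

(i) *$M$ has the generic uniqueness property.*

(ii) *$M$ satisfies* (9).

(iii) *The spectral radius of $JM$ equals $\kappa$.*

**Proof.** Scale $M$ so that $\kappa=1$ and put $T=JM$. Then $T$ preserves the cone and the form $[\cdot,\cdot]$. We also have $M^{\mathrm T}=JT^{-1}$, so the spectrum of $T$ is closed under taking reciprocals.

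By the Perron–Frobenius theorem for cones [1, Chapter 1], $Tv=\rho v$ for some nonzero $v\in\Lambda^n_+$, where $\rho\geqslant1$ is the spectral radius. If $\rho>1$, then $[v,v]=0$.

Two nonzero vectors $x,y\in\Lambda^n_+$ are orthogonal exactly when $[x,x]=0$ and $y=sJx$ with $s>0$. So the solutions with $x\ne0$ and $Mx+q\ne0$ are given by
$$(sI-T)x=Jq,\qquad s>0,\qquad 0\ne x\in\operatorname{bd}\Lambda^n_+ .\tag{10}$$

(ii) ⇔ (iii). The nonzero elements of $\mathrm{SOL}(M,0)$ are the eigenvectors $x\in\operatorname{bd}\Lambda^n_+$ of $T$. If $Tx=sx$, then $Mx=sJx$ and $M^{\mathrm T}x=s^{-1}Jx$. So (9) says that all these eigenvalues $s$ equal one. By the preceding remarks, this happens exactly when $\rho=1$.

(iii) ⇒ (i). If $q\in\operatorname{int}\Lambda^n_+$, then $\langle x,Mx\rangle+\langle x,q\rangle=0$ forces $x=0$. If $-q\in\operatorname{int}\Lambda^n_+$, then $Mx$ and $x$ are interior points, so $Mx+q=0$. It therefore suffices to consider $q$ with $\det q<0$ and $\langle v,q\rangle\ne0$. For such $q$, every solution satisfies (10).

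Since $Tv=v$, (10) gives $\langle v,q\rangle=(s-1)[v,x]$, where $[v,x]\geqslant0$. Thus $s-1$ has the sign of $\langle v,q\rangle$.

Suppose that $x_1\ne x_2$ are solutions, with parameters $s_1$ and $s_2$. Then $s_1s_2\ne1$ and
$$s_1x_1-s_2x_2=T(x_1-x_2).$$
Taking $\det$ of both sides gives $s_1s_2[x_1,x_2]=[x_1,x_2]$. Hence $[x_1,x_2]=0$, and $x_2$ is a multiple of $x_1$. The displayed equation now shows that $x_1$ is an eigenvector of $T$. By (10), $\det q=0$, a contradiction.

(i) ⇒ (iii). Suppose that $\rho>1$. An eigenvector $v'$ for $\rho^{-1}$ has $[v',v']=0$. We may take it in $\Lambda^n_+$, and then $[v,v']>0$.

The subspace $W=\{w:[w,v]=[w,v']=0\}$ is nonzero and invariant under $T$. On it, $\|w\|^2:=-[w,w]$ is a Euclidean norm preserved by $T$. Let
$$Jq=-\alpha v+\alpha'v'+w,\qquad 0<\alpha,\alpha'<1,\quad w\in W .$$
For $s\in(\rho^{-1},\rho)$ with $s\ne1$, the vector $x(s)=(sI-T)^{-1}Jq$ satisfies $[x(s),v]>0$ and
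$$\det x(s)=\frac{2\alpha\alpha'[v,v']}{(\rho-s)(s-\rho^{-1})}-\|(sI-T)^{-1}w\|^2 .$$
This function tends to $+\infty$ at both ends of the interval.

Fix $s_1\in(\rho^{-1},1)$ and $s_2\in(1,\rho)$. For all sufficiently large $w$, the function is negative at $s_1$ and at $s_2$. It then has a zero in $(\rho^{-1},s_1)$ and another in $(s_2,\rho)$. These give two distinct solutions of (10), for every $q$ in a nonempty open set. □

For the rest of the section, let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $V$ be the algebra of Hermitian $n\times n$ matrices over $\mathbb F$. For an invertible matrix $A$ over $\mathbb F$, put $M_A(X):=AXA^*$. Its transpose is $M_{A^*}$. By (2), we may replace $A$ and $Q$ by $S^*AS$ and $S^*QS$ for any invertible $S$.

**Lemma 4.** *Let $Q\in V$ be invertible with $k$ negative eigenvalues. The map $X\mapsto\operatorname{im}X$ is a bijection from $\mathrm{SOL}(M_A,Q)$ onto the set of $k$-dimensional subspaces of $\mathbb F^n$ which are invariant under $A^{-1}Q$ and on which $Q$ is negative definite.*

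**Proof.** Let $X=UWU^*$ be a solution, where $U$ has full column rank $l$ and $W\succ0$. Put $Y=AXA^*+Q$ and $G=U^*AU$. From $YU=0$ we get
$$QU=-AUWG^* .$$
So $\operatorname{im}U$ is invariant, $G$ is invertible, and $U^*QU=-GWG^*\prec0$. This equation determines $W$ and shows that $l\leqslant k$. Since $Q$ is nonnegative on the kernel of $AXA^*$, we also have $k\leqslant l$.

Conversely, let $\operatorname{im}U$ be such a subspace, with $QU=AUL$. Then $GL=U^*QU\prec0$, so $G$ and $L$ are invertible. Put
$$W:=-L(G^*)^{-1}=-G^{-1}(U^*QU)(G^*)^{-1}\succ0 .$$
With $X=UWU^*$ we have $YU=0$. On the $Q$-orthogonal complement of $\operatorname{im}U$, the matrix $U^*A^*$ vanishes. There $Y$ agrees with $Q$, which is positive definite on that complement. Hence $Y\succeq0$ and $X$ is a solution. □

**Lemma 5.** *For almost all $Q\in V$, the matrix $A^{-1}Q$ has $n$ distinct nonzero eigenvalues.*

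**Proof.** The exceptional $Q$ form an algebraic set, so one example suffices. We use induction on $n$.

After a congruence, $A$ has an invertible leading block $A_1$ which is of order one or, if $A$ is real and skew-symmetric, of order two. In both cases $\det(I-tA_1)$ has distinct nonzero roots $t_i$. Choose $Q_2$ for the Schur complement $A_2$ of $A_1$ by induction, and put $Q=\varepsilon I\oplus Q_2$.

As $\varepsilon\to0$, the roots of $\det(Q-tA)$ consist of the numbers $\varepsilon(t_i+o(1))$ and of numbers tending to the roots of $\det(Q_2-tA_2)$. For small $\varepsilon\neq0$ they are distinct and nonzero. □

The *numerical range* of $A$ is the convex set $\{\xi^*A\xi:\xi\in\mathbb C^n,\ \|\xi\|=1\}$. Zero is not an interior point of this subset of $\mathbb C$ exactly when
$$\omega A+\bar\omega A^*\succeq0\quad\text{for some }\omega\in\mathbb C\text{ with }|\omega|=1.\tag{11}$$
For real $A$, comparing (11) with its complex conjugate shows that it holds exactly when $A=A^{\mathrm T}$ or $A+A^{\mathrm T}$ is semidefinite.

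**Theorem 5.** *For an invertible real or complex matrix $A$, the following are equivalent:*

(i) *$M_A$ has the generic uniqueness property.*

(ii) *$M_A$ satisfies* (9).

(iii) *Zero is not an interior point of the numerical range of $A$.*

**Proof.** (iii) ⇒ (i). Let $Q$ be as in Lemma 5 and $\omega$ as in (11). Put $T=(\omega A)^{-1}Q$. Then
$$N:=T^*Q+QT=T^*(\omega A+\bar\omega A^*)T\succeq0 .$$
Suppose that there are two solutions. Lemma 4 gives two distinct subspaces $F$ and $F'$, which we complexify if $\mathbb F=\mathbb R$. Each is spanned by eigenvectors of $T$. Choose $\xi\in F'\setminus F$ with $T\xi=\lambda\xi$. Then $\xi^*Q\xi<0$.

Let $\eta\in\xi+F$ be $Q$-orthogonal to $F$. Then $\eta^*Q\eta>0$ and $T\eta-\lambda\eta\in F$. Consequently
$$0\leqslant\xi^*N\xi=2\operatorname{Re}\lambda\cdot\xi^*Q\xi,\qquad 0\leqslant\eta^*N\eta=2\operatorname{Re}\lambda\cdot\eta^*Q\eta .$$
It follows that $\operatorname{Re}\lambda=0$ and $N\xi=0$.

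If $\zeta\in F$ is an eigenvector with eigenvalue $\mu$, then $\mu\ne\lambda$ and
$$0=\xi^*N\zeta=(\mu-\lambda)\,\xi^*Q\zeta .$$
Thus $\xi$ is $Q$-orthogonal to $F$. So $\xi=\eta$, a contradiction.

(i) ⇒ (ii). Suppose that (9) fails at $X$. Every rank-one term in the spectral decomposition of $X$ also solves the homogeneous problem. So there is a $\xi\in\mathbb F^n$ with
$$\xi^*A\xi=0,\qquad A\xi\xi^*A^*\ne A^*\xi\xi^*A .\tag{12}$$
We can then choose $\eta\in\mathbb F^n$ such that $\beta:=\xi^*A\eta$ and $\gamma:=\eta^*A\xi$ are nonzero and $|\beta|\ne|\gamma|$.

The real-linear map $s\mapsto s\gamma+\bar s\beta$ is a bijection of $\mathbb F$. Adding a multiple of $\xi$ to $\eta$, we may therefore arrange that $\eta^*A\eta=0$. After a congruence, the leading block of $A$ is the matrix $A_1$ below, and we define $Q_1$ by
$$A_1=\begin{pmatrix}0&\beta\\ \gamma&0\end{pmatrix},\qquad Q_1=\begin{pmatrix}\varepsilon&1\\ 1&-\varepsilon\end{pmatrix}.$$
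For small real $\varepsilon$, the matrix $Q_1^{-1}A_1$ has simple eigenvalues in $\mathbb F$ near $\gamma$ and $\beta$. Its eigenvectors are
$$\Big(1,\ \frac{\varepsilon\gamma}{\beta-\gamma}\Big)^{\mathrm T}+O(\varepsilon^2),\qquad \Big(\frac{\varepsilon\beta}{\beta-\gamma},\ 1\Big)^{\mathrm T}+O(\varepsilon^2).$$
On each of them the form $Q_1$ takes the value
$$\varepsilon\,\frac{|\beta|^2-|\gamma|^2}{|\beta-\gamma|^2}+O(\varepsilon^2).$$
Fix a small $\varepsilon$ for which both values are negative.

Now put $Q=Q_1\oplus\tau I$ with $\tau>0$. This matrix has exactly one negative eigenvalue. Up to an error $O(1/\tau)$, the matrix $Q^{-1}A$ is block upper triangular with diagonal blocks $Q_1^{-1}A_1$ and $0$. So, for large $\tau$, it has two simple eigenvalues in $\mathbb F$ whose eigenvectors are within $O(1/\tau)$ of those above, padded with zeros.

The values of $Q$ on these eigenvectors differ from those of $Q_1$ by $O(1/\tau)$, so they are negative. All these properties persist under small perturbations of $Q$. By Lemma 4, there are at least two solutions for every $Q$ in a nonempty open set.

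(ii) ⇒ (iii). Suppose that (11) fails. It suffices to find $\xi\in\mathbb F^n$ satisfying (12). We use the following fact, which is clear in a diagonalizing basis: if $H\in V$ is indefinite, then the vectors $\xi$ with $\xi^*H\xi=0$ and $H\xi\ne0$ span $\mathbb F^n$.

*Case 1: $\mathbb F=\mathbb R$.* Here $H=A+A^{\mathrm T}$ is indefinite and $A\ne A^{\mathrm T}$. So one of the above vectors has $(A-A^{\mathrm T})\xi\ne0$. Then $A\xi\ne\pm A^{\mathrm T}\xi$, which gives (12).

*Case 2: $\mathbb F=\mathbb C$.* Take $\xi\ne0$ with $\xi^*A\xi=0$, and suppose that it does not satisfy (12). Then $A\xi$ is a unimodular multiple of $A^*\xi$. Multiplying $A$ by a unimodular scalar does not change $M_A$. So we may assume that $A=H_1+iH_2$, with $H_1,H_2$ Hermitian and $H_1\xi=0$. Then $H_2\xi\ne0$.

Since $H_1$ is indefinite, there is an $\eta$ with
$$\eta^*H_1\eta=0,\qquad H_1\eta\ne0,\qquad \xi^*H_2\eta\ne0 .$$
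Adding a multiple of $\xi$ to $\eta$ preserves these three conditions and lets us arrange that $\eta^*H_2\eta=0$. Thus $\eta^*A\eta=0$.

If $\eta$ did not satisfy (12), then $(\cos\theta\,H_1+\sin\theta\,H_2)\eta=0$ for some real $\theta$. Multiplying by $\xi^*$ would give $\sin\theta=0$, and then $H_1\eta=0$. This is impossible, so $\eta$ satisfies (12). □

**Remark 1.** Let $A$ be real, symmetric, invertible and indefinite. By Theorem 3, $M_A$ has a unique solution throughout the interior of its range. By the proof of Theorem 5, adding any nonzero skew-symmetric matrix to $A$, as long as the sum is invertible, produces a nonempty open set of problems with at least two solutions.

### An open problem

Theorems 4 and 5 show that generic uniqueness is equivalent to (9) for the automorphisms treated there. Among the irreducible symmetric cones, they leave out the quaternionic and octonionic cones of rank at least three, and the maps $X\mapsto AX^{\mathrm T}A^*$ on complex Hermitian matrices of order at least three. We do not know whether the equivalence holds in these cases.
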